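\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{result}{Result}

\title{Equilibria in Discrete Preference Games\\ Are Hard to Compute at Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete preference game, each player in a social network picks a point of a finite metric space, and pays for her distance to her preferred point and to the points picked by her neighbours. Lolakapuri, Bhaskar, Narayanam, Parija and Dayama (IJCAI '19) proved that finding a pure Nash equilibrium is PLS-complete on networks of constant degree. Their reductions need degree more than 25 for unweighted games and degree seven for weighted games.

We lower the degree to three in both settings; degree two is solvable in polynomial time. For unweighted games, with the metric given in the input, we classify every fixed degree bound $\Delta$ and every fixed rational weight $\alpha$ on the preferred point. The problem is PLS-complete if $\Delta\ge3$ and $1/2<\alpha<\Delta/(\Delta+1)$, even on planar bipartite networks of large girth, and is solvable in polynomial time otherwise. We give a similar classification for grid networks. For weighted games, we prove PLS-completeness at degree three for one fixed metric with seven points, in which all nonzero distances are 1 or 2.
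\end{abstract}

\section{Introduction}

A person choosing a technology, a party or a place to live is pulled in two directions. She has her own tastes, and she would also like to stay close to the people she knows. \emph{Discrete preference games}, introduced by Chierichetti, Kleinberg and Oren~\cite{CKO}, are a simple model of this tension. The options are the points of a finite metric space, and the people are the vertices of a graph. A player puts weight $\alpha$ on the distance to her favourite option, and weight $1-\alpha$ on the distance to the choice of each neighbour. In the weighted version, every player and every edge has its own weight. A pure Nash equilibrium always exists, and we ask on which networks one can be found efficiently.

The closest earlier work is by Lolakapuri et al.~\cite{LBNPD}. They give polynomial-time algorithms for tree metrics and for products of paths, and prove two hardness theorems. The unweighted problem is PLS-complete for each $\alpha>1/2$, with maximum degree $\lceil 5+20\alpha/(1-\alpha)\rceil$. The weighted problem is PLS-complete with maximum degree seven, twelve strategies, and distances 1 and 2. Ishizuka and Kamiyama~\cite{IK} later asked whether degree four is tractable. They singled out two-dimensional grids as a test case, and gave an algorithm for grids when the metric and the preferences have a matching product structure.

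Small degrees have also been studied for related local search problems. Local max-cut is PLS-complete at degree five~\cite{ET} and easy at degree three~\cite{Poljak}. With arbitrary cost tables on the edges, Dumrauf and Monien~\cite{DM} prove PLS-completeness at degree three, and Heimann, Hoang and Hougardy~\cite{HHH} show that local search can take exponentially many steps even on paths. These results do not settle our question. In a discrete preference game all players share one strategy set, and a player can always move onto a neighbour's point. The reductions of~\cite{LBNPD} prevent this by attaching auxiliary neighbours to every player, and at degree three there is no room to do so at a branching vertex.

\subsection*{Our Contribution}

Our first result gives the complexity of unweighted games for every degree bound. In this result and the next, $\alpha$ is a fixed rational and the metric is part of the input.

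\begin{result}
In unweighted games of maximum degree $\Delta$, finding an equilibrium is PLS-complete if $\Delta\ge3$ and $1/2<\alpha<\Delta/(\Delta+1)$, even on planar bipartite graphs whose girth exceeds any fixed constant. In all other cases it takes polynomial time.
\end{result}

Thus the answer to the question of~\cite{IK} about degree four is negative, unless all of PLS is solvable in polynomial time. The same method settles grids, where the hard range of $\alpha$ is narrower.

\begin{result}
In unweighted games on two-dimensional grids, finding an equilibrium is PLS-complete if $2/3<\alpha<4/5$, and takes polynomial time otherwise.
\end{result}

For weighted games we lower both the degree and the number of strategies in~\cite{LBNPD}, and keep the restriction on distances.

\begin{result}
There is a metric with seven points, and all nonzero distances 1 or 2, for which finding an equilibrium of a weighted game is PLS-complete on graphs of maximum degree three.
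\end{result}

The degree is again optimal, unless PLS is easy. We do not claim that seven strategies are necessary.

For the first two results, we give each player a private cluster of strategies, and use the sparsity of the graph to show that no group of players can settle in someone else's cluster. With a fixed metric this is impossible, and the third result needs a different reduction. It uses one \emph{register} for each bit of the objective value. A register checks a solution using heavy edges, yet accepts any correct solution proposed to it over arbitrarily light edges.

Several ingredients are borrowed. Restricting a player with auxiliary leaves, and encoding costs in nearly uniform distances, are ideas from~\cite{LBNPD}. Light circuits that read heavy variables and break their ties go back to~\cite{Krentel,SY}, and we use them much as in~\cite{MT,ET}. Our \textsc{agree} gate is the C-element of asynchronous circuit design~\cite{MB}, and the practice of resetting a computation after it signals completion comes from the same field.

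\section{Preliminaries}

A discrete preference game is given by an undirected \emph{neighbourhood graph} $G=(V,E)$, a finite metric space $(L,d)$ of strategies, and a \emph{preferred strategy} $s_i\in L$ for each player $i\in V$. In a \emph{weighted} game, the cost of player $i$ in the profile $z\in L^V$ is
\[
c_i(z)=w_i\,d(s_i,z_i)+\sum_{j:\{i,j\}\in E}w_{ij}\,d(z_i,z_j),
\]
where the weights are nonnegative. All numbers are rationals written in binary. An \emph{unweighted} game with parameter $\alpha\in[0,1)$ has $w_i=\alpha$ and $w_{ij}=1-\alpha$. We rescale these to $w_{ij}=1$ and
\[
w_i=\lambda:=\alpha/(1-\alpha).
\]
A profile is an \emph{equilibrium} if no player can lower her cost by changing only her own strategy. The equilibria are the local minima of the potential
\[
\Phi(z)=\sum_{i\in V}w_i\,d(s_i,z_i)+\sum_{\{i,j\}\in E}w_{ij}\,d(z_i,z_j),
\]
so finding one is in the class PLS~\cite{JPY,LBNPD}. To prove hardness, we transform an instance of a PLS-complete problem into a game, and recover a local optimum from any equilibrium, both in polynomial time.

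We reduce from \emph{local max-cut}. The input is a graph $H$ with positive integer edge weights, and a cut assigns a bit $x_u$ to each vertex $u$. A vertex is \emph{unhappy} if flipping its bit increases the weight of the cut, and the goal is a cut with no unhappy vertex. This problem is PLS-complete on graphs of maximum degree five~\cite[Theorem 2]{ET}. We assume that $H$ has this degree bound, has vertices $1,\dots,n$, and has no isolated vertex. We write $[\,\cdot\,]$ for the indicator of a condition.

\section{Hardness of Computing Equilibria in Unweighted Games}

We first record the easy cases, which are essentially known (see~\cite{LBNPD,DM}).

\begin{claim}\label{cl:easy}
An equilibrium of an unweighted game can be found in polynomial time if all players have degree at most $\lambda$, or if all non-isolated players have degree at least $\lambda$. The same holds for weighted games of maximum degree two.
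\end{claim}

\begin{proof}
In the first case let everyone play her preferred strategy. In the second, let the isolated players do so, and put the others at one common point. By the triangle inequality, a player $i$ who moves a distance $\delta$ increases her cost by at least $|\lambda-\deg(i)|\,\delta$. At maximum degree two, the components are paths and cycles. We minimise $\Phi$ on a path by dynamic programming, and on a cycle by first trying every strategy for one player.
\end{proof}

We show that, as far as $\Delta$ and $\alpha$ are concerned, every remaining case is hard.

\begin{theorem}\label{thm:unweighted}
Fix positive integers $\Delta,\gamma$ and a rational $\alpha\in[0,1)$. Consider unweighted games with parameter $\alpha$ and maximum degree at most $\Delta$, with the metric given in the input. If $\Delta\ge3$ and $1/2<\alpha<\Delta/(\Delta+1)$, then finding an equilibrium is PLS-complete, even on planar bipartite graphs of girth at least $\gamma$. Otherwise an equilibrium can be found in polynomial time.
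\end{theorem}

The proof passes through an intermediate problem. A \emph{labelling instance} on a graph has a finite set $D_v$ of labels for each vertex, and a table $g_{uv}:D_u\times D_v\to\mathbb Q_{\ge0}$ for each edge. A labelling is a \emph{local minimum} if changing one label cannot lower the sum of the tables. We first show that this problem is hard on graphs with a large grid minor, and then realise it by a metric.

\begin{claim}\label{cl:subdivide}
Given $H$ and a subdivision $H'$ of $H$, we can construct in polynomial time a labelling instance on $H'$, with label sets of constant size, whose local minima yield locally maximal cuts of $H$.
\end{claim}

\begin{proof}
A label is a tuple of bits stored at the vertex. Each vertex $u$ of $H$ stores its side $x_u$ and a bit $h_u$. Consider an edge $uv$ of $H$ with $u<v$, and its path $u=v_0,\dots,v_k=v$ in $H'$. For this path, each $v_i$ stores bits $a_i,b_i,c_i$, and each inner vertex also stores a bit $y_i$. No vertex stores more than 17 bits. Writing $y_0=x_u$ and $y_k=1-x_v$, the \emph{main cost} of the path is
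\[
w_{uv}\sum_{i=1}^k[y_{i-1}\ne y_i].
\]
Every stored bit other than the $x_u$ is governed by one rule.
\begin{enumerate}
\item $a_0=x_u$ and $a_i=a_{i-1}$ for $i>0$; $b_k=x_v$ and $b_i=b_{i+1}$ for $i<k$.
\item $h_u=1$ exactly when $u$ is unhappy, where the sides of the neighbours of $u$ are read from the $a$- and $b$-bits stored at $u$.
\item $c_0=h_u$ and $c_i=c_{i-1}$ for $i>0$.
\item For $0<i<k$, $y_i=1-b_i$ if $c_i=1$, and $y_i=a_i$ otherwise.
\end{enumerate}
List all rules so that the rule for a bit precedes the rules that read it, and charge $2^{-r}$ for violating the $r$th rule. Each rule involves one vertex or two adjacent vertices, so its penalty can be added to the table of an edge.

Take a local minimum. The rules of the first three kinds hold: if the $r$th rule failed, flipping its bit would save $2^{-r}$ and cost less than that in later rules. So on each path the fourth rule prescribes one common value, namely $y_k$ if $u$ is unhappy and $y_0$ otherwise. Suppose an inner bit differs from this value, and take the one nearest to the corresponding end of the path. Flipping it does not raise the main cost, removes a penalty, and affects no other rule. Hence the fourth rule holds too.

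Now suppose $u$ is the smallest unhappy vertex. On a path to a neighbour $v>u$ the inner bits equal $1-x_v$, and on a path to a neighbour $v<u$ they equal $x_v$. In both cases the main cost of the path, as a function of $x_u$, is $w_{uv}[x_u=x_v]$. Flipping $x_u$ therefore lowers the main cost by at least 1, while all penalties together are less than 1. This is a contradiction.
\end{proof}

An \emph{$n$-grid model} of a graph is a partition of its vertices into connected sets $X_{ij}$, for $1\le i,j\le n$, such that sets adjacent in the $n\times n$ grid are joined by an edge.

\begin{claim}\label{cl:route}
Given $H$ and a graph $\Gamma'$ with an $n$-grid model, we can construct in polynomial time a labelling instance on $\Gamma'$ whose local minima yield locally maximal cuts of $H$.
\end{claim}

\begin{proof}
Place vertex $u$ of $H$ at some vertex of $X_{uu}$. Route each edge $uv$ with $u<v$ along a path inside the sets of row $u$ and column $v$. The routes define a subdivision $H'$, and a map from $H'$ to $\Gamma'$ taking edges to edges. Only edges incident to $i$ or $j$ are routed through $X_{ij}$, so each vertex has at most ten preimages. Apply Claim~\ref{cl:subdivide} to $H'$. Give each vertex of $\Gamma'$ the product of the label sets of its preimages, and each edge the sum of the tables of its preimages. A change of one label in $H'$ is a change of one label in $\Gamma'$, so a local minimum on $\Gamma'$ is also one on $H'$.
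\end{proof}

In the next claim, $G$ is obtained from a graph $\Gamma$ by attaching $\ell_v\ge0$ new leaves to each vertex $v$, and $r_v$ is the degree of $v$ in $\Gamma$.

\begin{claim}\label{cl:metric}
Let $\lambda>1$, and let $\Gamma'$ be a subgraph of $\Gamma$. Suppose that
\begin{enumerate}
\item[(i)] every subgraph of $\Gamma$ with at least two vertices has at least two vertices $v$ whose degree in that subgraph is less than $\lambda+\ell_v$, and
\item[(ii)] $|\lambda-\ell_v|<r_v$ for every vertex $v$ of $\Gamma'$.
\end{enumerate}
Then from a labelling instance on $\Gamma'$ we can construct in polynomial time an unweighted game on $G$ whose equilibria yield local minima of the instance.
\end{claim}

\begin{proof}
Scale the tables to take values in $[0,1]$, make the label sets disjoint, and let $D_v=\emptyset$ for $v$ outside $\Gamma'$. Choose $\varepsilon\in(0,1/2)$ with $|\lambda-\ell_v|<(1-2\varepsilon)r_v$ for all $v$ in $\Gamma'$.

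Each vertex $v$ of $\Gamma$ gets a \emph{cluster} $K_v=\{s_v,t_v\}\cup D_v$ of strategies. Player $v$ prefers $s_v$, and her leaves prefer $t_v$. We set $d(s_v,t_v)=2$, and all other pairs inside a cluster are at distance 1. For $x\in K_u$ and $y\in K_v$ with $u\ne v$, let
\[
d(x,y)=M-(1-\varepsilon)\bigl([x\in D_u]+[y\in D_v]\bigr)+\varepsilon\,g(x,y).
\]
Here $M\ge5$ is chosen below, and $g(x,y)$ is $g_{uv}(x,y)$ when this is defined and 0 otherwise. This is a metric. Indeed, distances between clusters lie in $[M-2,M+1]$, and moving one endpoint within its cluster changes such a distance by at most 1.

Fix an equilibrium. Since $\lambda>1$, the attached leaves play their preferred strategies. We show next that each player $v$ of $\Gamma$ plays in $K_v$. Otherwise, for some $u$, the set $S$ of players of $\Gamma$ other than $u$ who play in $K_u$ is nonempty. By (i), applied to the subgraph induced by $S\cup\{u\}$, some $v\in S$ has $k<\lambda+\ell_v$ neighbours in $S\cup\{u\}$. Thus at most $k$ neighbours of $v$ play in $K_u$. Every distance is within 2 of $M$ between clusters, and within 2 of 0 inside a cluster. So by moving to $s_v$, player $v$ saves at least
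\[
M(\lambda+\ell_v-k)-4(\lambda+\ell_v+r_v).
\]
The coefficient of $M$ is at least the reciprocal of the denominator of $\lambda$. Hence an $M$ of polynomial bit length makes this saving positive, a contradiction.

Now let $v$ be in $\Gamma'$. Up to a common additive constant, her cost is at least $2\ell_v$ at $s_v$, at least $2\lambda$ at $t_v$, and at any label it is at most
\[
\lambda+\ell_v-(1-\varepsilon)r_v+\varepsilon r_v<\lambda+\ell_v-|\lambda-\ell_v|=2\min(\lambda,\ell_v).
\]
So every player of $\Gamma'$ plays one of her labels. On $D_v$, the cost of $v$ is a constant plus $\varepsilon$ times the sum of the tables at $v$. The labelling is therefore a local minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}]
The condition on $\alpha$ says that $1<\lambda<\Delta$. If it fails, or if $\Delta\le2$, then Claim~\ref{cl:easy} applies.

Otherwise, start with the $n\times n$ grid. Split each vertex into two adjacent vertices, one taking the north and west edges and the other the south and east edges. Then replace each edge by a path of length $2\gamma$. The resulting graph $\Gamma=\Gamma'$ is planar and bipartite, has girth at least $\gamma$, and has an $n$-grid model. Its degrees satisfy $1\le r_v\le3$, and no two vertices of degree three are adjacent.

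Let $\Delta_0=\max(3,\lfloor\lambda\rfloor+1)\le\Delta$ and $\ell_v=\Delta_0-r_v$. Then $G$ has maximum degree $\Delta_0$, and the leaves preserve planarity, bipartiteness and girth. As $0<\Delta_0-\lambda<2$, we have $r_v-2<\lambda-\ell_v<r_v$, which gives (ii). For (i), a vertex with $r_v\le2$ always meets the degree bound, because $\lambda+\ell_v>2$. A vertex that fails the bound in some subgraph must therefore have $r_v=3$, and has at least two neighbours in that subgraph. These neighbours meet the bound. Claims~\ref{cl:route} and~\ref{cl:metric} now give the reduction.
\end{proof}

The same claims apply to grids, with no leaves at all. A \emph{$k$-dimensional grid} is a Cartesian product of $k$ paths, each with at least two vertices.

\begin{theorem}\label{thm:grid}
Fix $k\ge2$ and a rational $\alpha\in[0,1)$. For unweighted games on $k$-dimensional grids, with the metric given in the input, finding an equilibrium is PLS-complete if $k/(k+1)<\alpha<2k/(2k+1)$, and takes polynomial time otherwise.
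\end{theorem}

\begin{proof}
All degrees are between $k$ and $2k$, so Claim~\ref{cl:easy} applies unless $k<\lambda<2k$, which is the stated range. In that range, let $\Gamma$ be the grid with $n+2$ vertices along two sides and three along the others, and set $\ell_v=0$. In any subgraph, the lexicographically first and last vertices have degree at most $k$, which gives (i). The interior vertices have degree $2k$ and form an $n\times n$ grid $\Gamma'$, which gives (ii). Apply Claims~\ref{cl:route} and~\ref{cl:metric}.
\end{proof}

\section{Hardness of Computing Equilibria in Weighted Games}

We now fix the metric. Its points are
\[
L_7=\{0,\,1,\,P,\,R,\,A_0,\,A_1,\,B\}.
\]
Any two of $0,1,P,R$ are at distance 1. For $t\in\{0,1\}$, the point $A_t$ is at distance 1 from each of $t$, $P$ and $B$. All other pairs of distinct points are at distance 2.

\begin{theorem}\label{thm:weighted}
Finding an equilibrium of a weighted game on the metric $L_7$ is PLS-complete, even if the neighbourhood graph has maximum degree three.
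\end{theorem}

We build logic gates, then two further gadgets, and then the registers. Every statement about a gadget refers to an arbitrary equilibrium of the whole game. Each player we introduce has at most three neighbours. When no preference is specified, its weight is zero; we remove this convention at the end.

\subsection{Signals and gates}

Some weights are defined in terms of a number $M$. It is chosen last, and exceeds ten times the sum of all other weights and of the absolute values of all offsets from $M$.

To \emph{tie} a player to a pair $(p,q)$ with \emph{offset} $h$, let her prefer $p$ with weight $M+h$. Join her by an edge of weight $M$ to a new leaf, which prefers $q$ with weight $2M$ and hence plays $q$. The tied player then plays a point $x$ with $d(p,x)+d(x,q)=d(p,q)$. On such points her preference and her leaf contribute a constant plus $h\,d(p,x)$. She has room for two more neighbours.

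Let $d(p,q)=1$, and put $\tau(x)=d(x,p)-d(x,q)\in\{-1,0,1\}$. A \emph{relay} of type $(p,q)$ is a player tied to $(p,q)$, with a predecessor $u$ and a successor $u'$ on edges of weights $w$ and $w'$. She is \emph{off} at $p$ and \emph{on} at $q$. Her cost when off minus her cost when on is
\[
w\,\tau(z_u)+w'\,\tau(z_{u'})-h .
\]
Suppose we know that $\tau(z_u)$ is one of the two values $\mu\pm\kappa/2$, and that $|\tau(z_{u'})-\mu'|\le\kappa'/2$. We call $w\kappa/2$ and $w'\kappa'/2$ the \emph{strengths} of her two edges, and take $h=w\mu+w'\mu'$. If the first strength exceeds the second, she is on exactly when $\tau(z_u)$ takes its higher value. For an arbitrary successor we can take $\mu'=0$ and $\kappa'=2$, and then strength equals weight.

For an edge between relays of types $(p,q)$ and $(p',q')$, the gap between the two values of $\tau$ is the same at both ends, namely
\[
\kappa=d(p,q')+d(q,p')-d(p,p')-d(q,q').
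\]
When $\kappa>0$, the higher value corresponds to being on. We use the following \emph{chains} of relays, in which $\kappa=1$ for all consecutive types:
\begin{align*}
\text{negating chain:}\quad&(0,1),\ (0,R),\ (1,R),\ (1,0);\\
\text{entry chain:}\quad&(0,1),\ (0,R),\ (P,R);\\
\text{exit chain }t\in\{0,1\}:\quad&(P,A_t),\ (P,t),\ (P,R),\ (0,R),\ (0,1).
\end{align*}
Whenever the edge entering a chain is stronger than the edge leaving it, we choose the inner weights so that strengths strictly decrease. All relays of the chain then follow its input.

A \emph{signal} is an edge leaving a relay of type $(0,1)$ or $(1,0)$, and its \emph{value} is the strategy of that relay. Gadgets have signals as inputs and outputs. Signals always have values in $\{0,1\}$, and we assume nothing about the player who receives an output. Hence gadgets can be analysed separately, even when they are connected in cycles.

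\begin{claim}\label{cl:gates}
The following gates exist for all positive weights meeting the stated conditions.
\begin{itemize}
\item \textsc{not} and \textsc{or}, if the output is lighter than each input.
\item \textsc{fork}, which copies its input to two outputs, if the outputs together are lighter than the input.
\item \textsc{agree}, whose output equals its two inputs whenever these are equal, if the output is lighter than the inputs together.
\end{itemize}
\end{claim}

\begin{proof}
The negating chain is a \textsc{not} gate. Each other gate has a central player who receives the inputs, and is joined to one relay of type $(0,1)$ for each output. The edge to this relay is slightly heavier than the output, and still meets the condition. For \textsc{or}, the central player prefers 1, with the larger of the two input weights. Her neighbours all play in $\{0,1\}$, so she plays a weighted majority value in $\{0,1\}$, and the relays copy it. The conditions ensure that her edges to the relays cannot outvote the required value.
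\end{proof}

A single relay lowers the weight of a signal by any desired amount. Consequently any Boolean circuit can be evaluated on given signals, using weights of polynomial bit length.

We use \textsc{agree} only to close loops, and we call its second input the \emph{control}.
\begin{quote}
$(*)$ If the first input of an \textsc{agree} gate equals the negation of its output, then the output equals the control.
\end{quote}
Otherwise both inputs would equal the control and differ from the output. The control can be arbitrarily light, provided that the weight lost around the loop is smaller still.

\subsection{Queries, locks and cells}

A \emph{query} has an input $Z$, two outputs $Z_0,Z_1$, and one more edge, its \emph{port}, to a player whom it reads. Unlike a fork, it allows both outputs to be almost as heavy as the input.

\begin{claim}\label{cl:query}
Suppose that each output is lighter than the input, and that the port has weight $\sigma$ at least four times that of the input. There is a query with the following property. If the player being read plays $t\in\{0,1\}$, then $Z_t=Z$ and $Z_{1-t}=0$. If in addition $Z=0$, then the query's end of the port plays $P$.
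\end{claim}

\begin{proof}
Choose $a>b>c>c'$ below the input weight and above both output weights. The input feeds an entry chain, and $Z_i$ leaves a copy of exit chain $i$. There are three players between these chains.
\begin{itemize}
\item Player $u$ holds the port and prefers $P$ with weight $\sigma-a-b$. She has an edge of weight $2a$ from the entry chain, and an edge of weight $2b$ to $v$.
\item Player $v$ is tied to $(P,B)$ with offset $-b$, and has an edge of weight $c$ to $v'$.
\item Player $v'$ prefers $B$ with weight $c'$, and has an edge of weight $c'$ to each exit chain.
\end{itemize}
If $u$ plays $x\notin\{P,t\}$, then moving to $t$ saves her at least $(\sigma-2a-2b)\,d(x,t)>0$. So $z_u\in\{P,t\}$. For the last relay of the entry chain, $\tau(z_u)$ thus lies in $[-1,0]$, and the edge to $u$ has strength $a$. This relay therefore plays $R$ if $Z=1$ and $P$ if $Z=0$.

Player $v$ plays in $Q=\{P,A_0,A_1,B\}$. Give $x\in Q$ the coordinates $\xi_i(x)=[x\in\{A_i,B\}]$ for $i=0,1$. Then $d$ is the Hamming distance on $Q$, and $d(x,t)=1+\xi_{1-t}(x)$. Apart from the edge to $v'$, the cost of $v$ at $x$ is a constant plus $2b\,d(x,z_u)-b\,d(x,P)$. Up to a constant, this is $b\,d(x,P)$ if $z_u=P$, and $b\,d(x,A_t)$ if $z_u=t$. Since $b>c$, we get $z_v=P$ in the first case and $z_v=A_t$ in the second.

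The cost of $u$ at $P$ minus her cost at $t$ is now
\[
a+b-2a\,[Z=0]-2b\,[z_v=P].
\]
This is positive if $Z=1$ and negative if $Z=0$. Hence $(z_u,z_v)$ is $(t,A_t)$ if $Z=1$, and $(P,P)$ if $Z=0$.

Finally, all neighbours of $v'$ play in $Q$. The point $A_i$ is no farther from any point of $Q$ than $i$ or $R$ is, and it is strictly closer to $B$. So $v'$ plays in $Q$, where she optimises the two coordinates separately. In coordinate $i$, her preference has value 1 and her neighbour in exit chain $1-i$ has value 0, and these cancel. Since $c>c'$, she copies coordinate $i$ from $v$. Thus $z_{v'}=z_v$. For the first relay of exit chain $i$, the value $\tau(z_{v'})$ is $1$ if $z_{v'}=A_i$ and $-1$ otherwise. Her incoming edge has strength $c'$, and so $Z_i=[z_{v'}=A_i]$.
\end{proof}

A \emph{lock} has inputs $X,Z$ and outputs $X',Z'$. It lets either signal pass, but not both. No relation is required between the weights of $X$ and $Z$.

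\begin{claim}\label{cl:lock}
If $X'$ is lighter than $X$, and $Z'$ is lighter than $Z$, then there is a lock with $X'=X\wedge\neg Z'$ and $Z'=Z\wedge\neg X'$.
\end{claim}

\begin{proof}
Take players $g$ and $k$, joined by an edge of weight $M$. Player $g$ receives $X$ and feeds a relay of type $(0,1)$ that outputs $X'$, with decreasing weights. She prefers 0 with weight $M$. Player $k$ receives $\neg Z$ from a negating chain on an edge of weight $w_1$. On an edge of weight $w_2<w_1$ she feeds a second negating chain, which outputs $Z'$. Both $w_1$ and $w_2$ lie strictly between the weights of $Z'$ and $Z$. She prefers 1 with weight $M+\eta$, where $0<\eta<w_1-w_2$.

Suppose $k$ plays outside $\{0,1\}$. Moving to 1 takes her no farther from either chain, and by the triangle inequality it saves at least $\eta$ on her other two terms. So $z_k\in\{0,1\}$. If $z_k=0$, the weights $M$ force $z_g=0$. If $z_k=1$, they force $z_g\in\{0,1\}$ and cancel there, so $g$ copies $X$. Likewise $z_g=1$ forces $z_k=1$, while if $z_g=0$ then $k$ copies $\neg Z$, because $w_1>w_2+\eta$. The claim follows, as $X'=z_g$ and $Z'=\neg z_k$.
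\end{proof}

A \emph{cell} is a lock with one extra player, the \emph{tap}, inserted between the input $X$ and $g$. Weights still decrease from $X$ to $X'$. The tap is read by one query, and the weight of $X$ is more than twice the weight $\sigma$ of the port.

\begin{claim}\label{cl:cell}
The strategy $T$ of the tap lies in $\{X,X'\}$, and equals $X$ if the input of its query is 0. Moreover $X'=T\wedge\neg Z'$ and $Z'=Z\wedge\neg X'$.
\end{claim}

\begin{proof}
The proof that $g$ plays in $\{0,1\}$ did not use the strategy of her predecessor, so again $z_g=X'$. Let $W>W'$ be the weights of the tap's edges from $X$ and to $g$. Her cost is at least $W+W'$ outside $\{X,X'\}$, and at most $W'+2\sigma$ at $X$. Hence $T\in\{X,X'\}$. If the query has input 0, its end of the port plays $P$ by Claim~\ref{cl:query}. This point is equally far from 0 and 1, so $T=X$. The last assertion is Claim~\ref{cl:lock} with $T$ in place of $X$.
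\end{proof}

\subsection{Registers}

Let $\varphi(x,f)$ be a formula in conjunctive normal form, with variables $x=(x_1,\dots,x_N)$ and a tuple $f$ of parameters. A \emph{register} for $\varphi$ has one \emph{parameter input} for each occurrence of a parameter, carrying the value of that literal. It also has inputs $\pi=(\pi_1,\dots,\pi_N)$, the \emph{proposal}. Its outputs are a \emph{flag} $F$ and a \emph{report} $y=(y_1,\dots,y_N)$.

\begin{claim}\label{cl:register}
For all $w,\rho>0$ we can construct in polynomial time a register with parameter inputs of weight $4w$, proposal inputs of weight $\rho$, and outputs of weight $w/(4N+4)$, such that in every equilibrium:
\begin{enumerate}
\item[(a)] if $F=1$, then $\varphi(y,f)$ is true;
\item[(b)] if $\varphi(\pi,f)$ is true, then $F=1$.
\end{enumerate}
\end{claim}

The essential feature is that the weight of the outputs does not depend on $\rho$.

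\begin{proof}
\emph{The loops.} For each literal $\ell\in\{x_i,\neg x_i\}$, let $\pi(\ell)$ be its value under the proposal. The \emph{loop} of $\ell$ starts at an \textsc{agree} gate with control $\pi(\ell)$. It passes through a sequence of cells on their $X$-sides, and returns through a \textsc{not} gate to the first input of the \textsc{agree} gate. The sequence consists of a \emph{head} cell, followed by one cell for each occurrence of $\ell$ in $\varphi$. After each cell, a \textsc{fork} takes a copy of its output $X'$. From these copies and the proposal, a circuit computes a signal $\mathit{go}$. It is 1 exactly when, for every $\ell$, all cells in the loop of $\ell$ have $X'=\pi(\ell)$.

\emph{The checker.} One more \textsc{agree} gate has control $\mathit{go}$ and output $\mathit{start}$. This output enters an acyclic network, which we describe as a flow chart. Branching is done by queries, and branches are merged by \textsc{or} gates. The \emph{lane} of a literal $\ell$ is a route through the $Z$-sides of all cells in the loop of $\ell$.
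\begin{enumerate}
\item For $i=1,\dots,N$, query the tap of the head of $x_i$. If it is 0, take the lane of $x_i$. Otherwise query the tap of the head of $\neg x_i$. If it is 0, take the lane of $\neg x_i$, and otherwise go to $\mathit{reject}$. The two lanes merge before the next step.
\item For each clause in turn, query its literals in order, each at the tap or the parameter input for that occurrence. At the first answer 1, go on to the next clause. If all answers are 0, go to $\mathit{reject}$.
\item After the last clause, go to $\mathit{accept}$.
\end{enumerate}
Each tap is read by exactly one query. The negation of $\mathit{reject}$ is the first input of the checker's \textsc{agree} gate. The signal $\mathit{accept}$ is forked into $N+1$ copies, one of which is $F$. For each $i$, the lane of $x_i$ also passes through the $X$-side of a \emph{report lock}. The input $Z$ of this lock is another copy of $\mathit{accept}$, and its output $Z'$ is $y_i$.

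\emph{The weights.} All ports have weight $4w$. From the proposal, derive the copies needed for $\mathit{go}$, and the controls of the loops with a common weight $\rho_1\le w$. In each loop, the output of the \textsc{agree} gate has weight $10w$, and the weights decrease along the loop while staying above $10w-\rho_1$. This meets the conditions for the gate and for the cells. The copy taken at a fork is lighter than the decrease at that fork. These choices give $\mathit{go}$ some weight, which we lower to a value $\rho_2\le w/2$. The signal $\mathit{start}$ has weight $w$. The weights of the flow chart and of $\neg\mathit{reject}$ decrease in a topological order, staying above $w-\rho_2$. The copies of $\mathit{accept}$ have weight $w/(3N+3)$, which is lowered to $w/(4N+4)$ at the outputs. All these weights have polynomial bit length.

\emph{The active path.} Fix an equilibrium. By Claims~\ref{cl:query}--\ref{cl:cell}, no element of the flow chart outputs a 1 unless it receives a 1. A query passes a 1 to exactly one output, and an \textsc{or} gate always passes it on. So if $\mathit{start}=0$, all signals of the flow chart are 0. If $\mathit{start}=1$, the signals of value 1 form a single \emph{active path}. It ends at $\mathit{accept}$, at $\mathit{reject}$, or at a lock or cell that blocks it.

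\emph{Proof of (a).} If $F=1$, the active path ends at $\mathit{accept}$, and for each $i$ it uses exactly one of the two lanes. By Claim~\ref{cl:lock}, $y_i=0$ exactly when it uses the lane of $x_i$. Hence the path uses the lane of every literal $\ell$ that is false under $y$. All cells of such a literal have $Z'=1$, and so $X'=0$. Every cell after the head then has $X=X'=0$, so its tap plays 0 by Claim~\ref{cl:cell}. Since each clause received an answer 1, each clause has a literal that is true under $(y,f)$.

\emph{Proof of (b).} Suppose that $\varphi(\pi,f)$ is true and $F=0$. We first show that an active path cannot be blocked. A report lock has $Z=0$, so it does not block. Suppose the path ends at a cell in the lane of $\ell$. Then the head of $\ell$ has $T=0$, and so $X'=0$. The path has not reached any clause, so the other cells of $\ell$ have $T=X$. By induction along the loop, all these cells have $X'=0$. They therefore have $Z'=Z$, and none of them blocks.

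As $\mathit{accept}=0$, it follows that $\mathit{reject}=\mathit{start}$. By $(*)$, $\mathit{start}=\mathit{go}$.

Suppose $\mathit{go}=0$. Then all queries have input 0 and all cells have $Z=0$, so every cell has $X'=T=X$. By $(*)$, the loop of each $\ell$ carries the value $\pi(\ell)$. But then $\mathit{go}=1$.

So $\mathit{go}=1$, the active path ends at $\mathit{reject}$, and every cell of $\ell$ has $X'=\pi(\ell)$. If $\pi(\ell)=1$, all taps of $\ell$ play 1. As $\varphi(\pi,f)$ is true, the path does not reject in step 2. If $\pi(\ell)=0$, the head of $\ell$ has $T=0$. Indeed, $T=1$ and $X'=0$ would give $Z'=1$, whereas the lane of $\ell$ is entered only when $T=0$. So the path does not reject in step 1 either, a contradiction.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Take an instance of local max-cut. Let $\mathrm{val}(x)$ be the weight of the cut $x$, and choose $m$ so that the total edge weight is less than $2^m$. Let $\mathrm{next}(x)$ be obtained by flipping the first unhappy vertex, with $\mathrm{next}(x)=x$ if there is none.

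We use $m$ registers, with flags $F_1,\dots,F_m$. The parameters of register $j$ are $F_1,\dots,F_{j-1}$, and its formula $\varphi_j$ expresses
\begin{equation}\label{eq:threshold}
\mathrm{val}(x)\ \ge\ \sum_{i<j}F_i\,2^{m-i}+2^{m-j}.
\end{equation}
To obtain $\varphi_j$, take a circuit for~\eqref{eq:threshold} and use the standard encoding~\cite{Tseitin}: add a variable for each gate, with clauses saying that all gates are correct and that the output is 1.

A circuit, the \emph{controller}, reads all flags and reports. It selects the cut $x^*$ reported by the last register whose flag is 1, or the all-zero cut if all flags are 0. To every register it proposes $\mathrm{next}(x^*)$, together with the gate values for this cut and the current flags.

We choose the scales $w$ of the registers in the order $j=1,\dots,m$. Each flag is forked into the polynomially many copies, negated or not, that the later registers and the controller need. Each scale is taken small enough for its parameter inputs to be supplied by these copies. This fixes the weights of the inputs of the controller, and then a common weight $\rho$ for its outputs. We complete the registers by Claim~\ref{cl:register}, which allows any $\rho$, and finally choose $M$. The construction takes polynomial time, and the graph has maximum degree three.

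Consider an equilibrium, and let $C=\sum_iF_i\,2^{m-i}$. For the last register with flag 1, the right side of~\eqref{eq:threshold} is $C$. So Claim~\ref{cl:register}(a) gives $\mathrm{val}(x^*)\ge C$, and this also holds if all flags are 0. Suppose $x^*$ has an unhappy vertex. Then
\[
C+1\le\mathrm{val}(\mathrm{next}(x^*))<2^m ,
\]
so some flag is 0. Let $j$ be the last index with $F_j=0$. For this register the right side of~\eqref{eq:threshold} is exactly $C+1$, and hence its proposal satisfies $\varphi_j$. Claim~\ref{cl:register}(b) gives $F_j=1$, a contradiction. Thus $x^*$ is a locally maximal cut.

Lastly, all weights can be made positive. Scale them to integers, and give each player without a preference the preferred strategy 0 with weight $1/3$. A profitable deviation in the old game gains at least 1, and the new term changes this by at most $2/3$. So every equilibrium of the new game is an equilibrium of the old one.
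\end{proof}

\subsection*{Conclusion}

Three neighbours per player are enough to make equilibrium computation PLS-complete, both for weighted games and for unweighted games with $1/2<\alpha<3/4$. For weighted games of degree three, we leave open the least number of strategies that gives hardness. Two strategies form a path metric and are easy~\cite{LBNPD}, while our proof uses seven. For unweighted games, our metrics are tailored to the instance. It would be interesting to know whether the same thresholds hold for more structured spaces, such as finite subsets of the Euclidean plane.

\begin{thebibliography}{99}

\bibitem{CKO} F.~Chierichetti, J.~Kleinberg and S.~Oren. On discrete preferences and coordination. \emph{J. Comput. Syst. Sci.}, 93:11--29, 2018.

\bibitem{DM} D.~Dumrauf and B.~Monien. On the PLS-complexity of maximum constraint assignment. \emph{Theor. Comput. Sci.}, 469:24--52, 2013.

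\bibitem{ET} R.~Els\"asser and T.~Tscheuschner. Settling the complexity of local max-cut (almost) completely. In \emph{ICALP}, 2011. arXiv:1004.5329.

\bibitem{HHH} S.~Heimann, H.~P.~Hoang and S.~Hougardy. Exponential local search in bounded-occurrence MAX-CSP. arXiv:2610.16898, 2026.

\bibitem{IK} T.~Ishizuka and N.~Kamiyama. On finding pure Nash equilibria of discrete preference games and network coordination games. arXiv:2207.01523, 2022.

\bibitem{JPY} D.~S.~Johnson, C.~H.~Papadimitriou and M.~Yannakakis. How easy is local search? \emph{J. Comput. Syst. Sci.}, 37(1):79--100, 1988.

\bibitem{Krentel} M.~W.~Krentel. Structure in locally optimal solutions. In \emph{FOCS}, 1989.

\bibitem{LBNPD} P.~R.~Lolakapuri, U.~Bhaskar, R.~Narayanam, G.~R.~Parija and P.~S.~Dayama. Computational aspects of equilibria in discrete preference games. In \emph{IJCAI}, 2019. arXiv:1905.11680.

\bibitem{MT} B.~Monien and T.~Tscheuschner. On the power of nodes of degree four in the local max-cut problem. In \emph{CIAC}, 2010.

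\bibitem{MB} D.~E.~Muller and W.~S.~Bartky. A theory of asynchronous circuits. In \emph{Proceedings of an International Symposium on the Theory of Switching}. Harvard University Press, 1959.

\bibitem{Poljak} S.~Poljak. Integer linear programs and local search for max-cut. \emph{SIAM J. Comput.}, 24(4):822--839, 1995.

\bibitem{SY} A.~A.~Sch\"affer and M.~Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM J. Comput.}, 20(1):56--87, 1991.

\bibitem{Tseitin} G.~S.~Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\end{thebibliography}
\end{document}
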